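\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the error bound for\\ the banded forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hidden Markov models (HMMs) with many continuous latent variables can be fitted efficiently with the banded forward algorithm, which limits the memory of the likelihood recursion. Fischer (2026) showed that the resulting log-likelihood error decays geometrically in the bandwidth. That proof rests on quoted theorems about the stability of the prediction filter.

We give a self-contained proof consisting of one short induction. Two starting vectors are rescaled so that they assign the same likelihood to the conditioning window. Once the chain has mixed, the one that began with the larger sum contains a fixed fraction of the other, and this fraction cancels from the error. No projective metric, backward variables, conditioned chain or contraction theorem is needed.

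The proof covers both settings of the theorem, allows time-varying transition matrices with zero entries, and yields explicit constants.
\end{abstract}

\noindent\textbf{Keywords:} Markov-switching models, forward algorithm, likelihood approximation, exponential forgetting, non-negative matrices

\section{Introduction}

Hidden Markov models (HMMs) are a standard way of describing time series that switch between unobserved regimes, not least because the forward algorithm makes their likelihood cheap to evaluate \citep{zucchini}. Each likelihood contribution, however, depends on the whole past. When Gaussian fields or other continuous latent variables are added to the model, this dependence leads to a dense Hessian and an expensive Laplace approximation. \citet{fischer} obtained sparsity by restarting the forward recursion at regular intervals, and \citet{fischermovement} applied this \emph{banded} algorithm to animal tracks observed with error. A similar one-block conditional likelihood was used by \citet{wang} for distributed Bayesian inference.

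The method is justified by Theorem~1 of \citet{fischer}, which bounds the log-likelihood error for $T$ observations and bandwidth $k$ by $TC\rho^k$ with $\rho<1$. The difficulty lies in showing that the normalised, and hence nonlinear, recursion forgets its starting point. In the original proof this step is taken from \citet{leglandb}, who build on estimates for projective products of matrices \citep{leglanda}. The projective approach goes back to \citet{birkhoff} and \citet{hopf}; see \citet{atar} for its use in filtering and \citet{kritchevski} for a recent elementary derivation of Birkhoff's theorem. A second approach conditions the hidden chain on the data and applies a Doeblin-type argument to the conditioned chain \citep{baum,delmoral,douc2004,cappe}. A third works with two independent copies of the chain \citep{kleptsyna,douc2009}.

In this paper, we prove the theorem using only the linearity and positivity of the unscaled recursion. The forgetting estimate that we establish is of a well-known kind, and our contribution is its proof. We borrow the idea of cancelling a common component from \citet{doeblin}, and that of comparing one vector with a multiple of another from Birkhoff and Hopf. The simplification is that no common component has to be constructed: after a suitable rescaling, one of the two vectors being compared can play this role itself.

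\section{Methods}

We first recall the exact and the banded log-likelihood and then state the error bound.

\subsection{Hidden Markov models}

Consider an $N$-state HMM with initial distribution $\bm\delta^{(1)}$ and transition probability matrices (t.p.m.s) $\bm\Gamma^{(t)}$, where $\bm\Gamma^{(t)}$ governs the step from time $t-1$ to time $t$. Let $\bm P_t=\operatorname{diag}(f_1^{(t)},\dots,f_N^{(t)})$ contain the state-dependent densities evaluated at the $t$-th value of the series. All of these quantities may depend on a parameter $\bm\theta\in\bm\Theta$ and on latent variables $\bm x\in\mathcal X$. With $\bm 1=(1,\dots,1)$, the forward variables and the one-step predictive densities are
\[
\bm\alpha_1=\bm\delta^{(1)}\bm P_1,\qquad
\bm\alpha_t=\bm\alpha_{t-1}\bm\Gamma^{(t)}\bm P_t,\qquad
L_t=\frac{\bm\alpha_t\bm 1^\top}{\bm\alpha_{t-1}\bm 1^\top},\qquad t=2,\dots,T.
\]
Setting $L_1=\bm\alpha_1\bm 1^\top$, the exact log-likelihood is $\ell_T(\bm\theta,\bm x)=\sum_{t=1}^T\log L_t$.

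\subsection{The banded forward algorithm}

Write $\bm A_{s,t}=\bm\Gamma^{(s+1)}\bm P_{s+1}\cdots\bm\Gamma^{(t)}\bm P_t$, with $\bm A_{s,s}$ the identity matrix. A recursion started at time $s\ge1$ from a non-negative row vector $\bm u\ne\bm 0$ returns, at time $t>s$, the predictive density
\begin{equation}\label{eq:p}
p_{s,t}(\bm u)=\frac{\bm u\bm A_{s,t}\bm 1^\top}{\bm u\bm A_{s,t-1}\bm 1^\top}.
\end{equation}
In particular, $L_t=p_{s,t}(\bm\alpha_s)$ whenever $1\le s<t$.

Now fix a bandwidth $k\ge1$ and a probability vector $\bm\nu$. Block $b$ consists of the times $t\le T$ with $(b-1)k<t\le bk$, so the last block may be incomplete. The banded algorithm treats the first two blocks exactly. For each later block, it restarts the recursion from $\bm\nu$ one block earlier. For $t$ in block $b$, it therefore uses
\begin{equation}\label{eq:banded}
\tilde L_t=
\begin{cases}
L_t, & b\le2,\\
p_{(b-2)k,\,t}(\bm\nu), & b\ge3,
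\end{cases}
\end{equation}
and it returns $\tilde\ell_T(\bm\theta,\bm x)=\sum_{t=1}^T\log\tilde L_t$. This is the approximation in Equation~(10) of \citet{fischer}. The following is Theorem~1 of that paper, with its assumptions written out and its constants made explicit.

\begin{theorem}[Geometric error bound]\label{thm:main}
Let the series modelled by the HMM be either
\begin{enumerate}
\item[(i)] the latent process $\bm x=(x_1,\dots,x_T)^\top$, or
\item[(ii)] observations $y_1,\dots,y_T$, given the latent variables $\bm x$.
\end{enumerate}
Suppose that there are constants $0<m\le M<\infty$ and $\varepsilon\in(0,1)$ and an integer $l\ge1$ such that, throughout $\bm\Theta\times\mathcal X$ and for all $i,j,t$,
\begin{equation}\label{eq:assumptions}
m\le f_j^{(t)}\le M
\qquad\text{and}\qquad
\bigl(\bm\Gamma^{(t+1)}\cdots\bm\Gamma^{(t+l)}\bigr)_{ij}\ge\varepsilon.
\end{equation}
Put $c=\varepsilon(m/M)^l\in(0,1)$. Then, for all $T$ and $k$,
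\begin{equation}\label{eq:bound}
\sup_{(\bm\theta,\bm x)\in\bm\Theta\times\mathcal X}
\bigl|\ell_T(\bm\theta,\bm x)-\tilde\ell_T(\bm\theta,\bm x)\bigr|
\le T\,\frac{M-m}{m}\,(1-c)^{\lfloor k/l\rfloor}
\le TC\rho^k,
\end{equation}
where $C=M/\bigl(m(1-c)\bigr)$ and $\rho=(1-c)^{1/l}\in(0,1)$. In case~(ii), the bound holds for every observation sequence satisfying \eqref{eq:assumptions}, and hence almost surely if \eqref{eq:assumptions} holds almost surely.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. It starts from the fact that \eqref{eq:p} is unchanged when $\bm u$ is rescaled. It is customary to scale $\bm u$ to a probability vector. We instead scale it so that the denominator of \eqref{eq:p} equals one, which makes $p_{s,t}$ agree with a linear function and allows common parts of two starting vectors to cancel exactly.

\section{Case studies}

We briefly identify the constants for the two models fitted by \citet{fischer}.

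\subsection{Stellar flares}

The flare model falls under case~(i). Its $3\times3$ t.p.m.\ has two structural zeros, but every state can be reached from every state in exactly two steps. If the seven free entries are at least $\gamma>0$, we may take $l=2$ and $\varepsilon=\gamma^2$. Given density bounds $m$ and $M$, this yields $\rho=\bigl(1-(\gamma m/M)^2\bigr)^{1/2}$. The autoregressive form of the densities causes no difficulty, since only their evaluated values enter the proof.

\subsection{Lion movement}

The two-state movement model falls under case~(ii), with a t.p.m.\ that varies with location and time of day. If both logits are bounded in absolute value by $K$, we may take $l=1$ and $\varepsilon=1/(1+e^K)$. Gamma densities are not bounded away from zero, so here $m$ and $M$ must be bounds at the recorded observations, and they depend on the data. By Remark~\ref{rem:constants}, only $C$ need be affected, as the rate can be taken to be $\rho=1-\varepsilon$.

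\section{Discussion}

We have derived the error bound for the banded forward algorithm without appeal to any result on filter stability, Markov chain convergence or products of positive matrices. The original proof invokes two theorems of \citet{leglandb}, one for each case, and has to carry them over to time-varying t.p.m.s. Here a single deterministic argument covers all of these situations.

The simplest earlier route known to us is the one through the conditioned chain \citep[Section~4.3]{cappe}. It introduces backward variables, uses them to build new stochastic matrices, and verifies that the product of these matrices reproduces the filter. It then finds a common minorant for the rows of each matrix, applies the Doeblin contraction in total variation, and transfers the result from filters to predictive densities. In our proof, the inequality \eqref{eq:domination} and the identity \eqref{eq:cancel} replace all of these steps. What remains, namely bounding the entries of an $l$-step product and summing over time, is needed on either route.

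The other two approaches also require more structure. Projective arguments become much shorter if one gives up the sharp constant, but they still control the extreme componentwise ratios of two propagated vectors. The two-copy argument passes to an operator on pairs of states. Our induction uses one comparison in one direction and acts directly on the quantity to be bounded. We have not seen it in this form, although an earlier appearance of so short an argument cannot be excluded. The established theories do deliver more than is needed here, including sharp contraction coefficients, bounds on derivatives and results under weaker mixing conditions.

\begin{thebibliography}{99}

\bibitem[Atar and Zeitouni(1997)]{atar}
Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 33, 697--725.

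\bibitem[Baum and Petrie(1966)]{baum}
Baum, L.~E. and Petrie, T. (1966). Statistical inference for probabilistic functions of finite state Markov chains. \emph{Annals of Mathematical Statistics} 37, 1554--1563.

\bibitem[Birkhoff(1957)]{birkhoff}
Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society} 85, 219--227.

\bibitem[Capp\'e et~al.(2005)]{cappe}
Capp\'e, O., Moulines, E. and Ryd\'en, T. (2005). \emph{Inference in Hidden Markov Models}. Springer.

\bibitem[Del~Moral and Guionnet(2001)]{delmoral}
Del~Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 37, 155--194.

\bibitem[Doeblin(1938)]{doeblin}
Doeblin, W. (1938). Expos\'e de la th\'eorie des cha\^{\i}nes simples constantes de Markoff \`a un nombre fini d'\'etats. \emph{Revue Math\'ematique de l'Union Interbalkanique} 2, 77--105.

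\bibitem[Douc et~al.(2009)]{douc2009}
Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. \emph{Stochastic Processes and their Applications} 119, 1235--1256.

\bibitem[Douc et~al.(2004)]{douc2004}
Douc, R., Moulines, E. and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Annals of Statistics} 32, 2254--2304.

\bibitem[Fischer(2026)]{fischer}
Fischer, J.-O. (2026). Fast and scalable inference in hidden Markov models with Gaussian fields. arXiv:2603.17469.

\bibitem[Fischer et~al.(2026)]{fischermovement}
Fischer, J.-O., McClintock, B.~T. and Kristensen, K. (2026). Banded likelihood enables fast fitting of state-switching animal movement models subject to measurement error or irregular sampling. arXiv:2612.26271.

\bibitem[Hopf(1963)]{hopf}
Hopf, E. (1963). An inequality for positive linear integral operators. \emph{Journal of Mathematics and Mechanics} 12, 683--692.

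\bibitem[Kleptsyna and Veretennikov(2008)]{kleptsyna}
Kleptsyna, M.~L. and Veretennikov, A.~Yu. (2008). On discrete time ergodic filters with wrong initial data. \emph{Probability Theory and Related Fields} 141, 411--444.

\bibitem[Kritchevski(2025)]{kritchevski}
Kritchevski, E. (2025). Alignment in products of positive matrices and Birkhoff's contraction formula: an elementary direct derivation. arXiv:2512.10872.

\bibitem[Le~Gland and Mevel(2000a)]{leglanda}
Le~Gland, F. and Mevel, L. (2000a). Basic properties of the projective product with application to products of column-allowable nonnegative matrices. \emph{Mathematics of Control, Signals and Systems} 13, 41--62.

\bibitem[Le~Gland and Mevel(2000b)]{leglandb}
Le~Gland, F. and Mevel, L. (2000b). Exponential forgetting and geometric ergodicity in hidden Markov models. \emph{Mathematics of Control, Signals and Systems} 13, 63--93.

\bibitem[Wang and Srivastava(2021)]{wang}
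Wang, C. and Srivastava, S. (2021). Divide-and-conquer Bayesian inference in hidden Markov models. arXiv:2105.14395.

\bibitem[Zucchini et~al.(2016)]{zucchini}
Zucchini, W., MacDonald, I.~L. and Langrock, R. (2016). \emph{Hidden Markov Models for Time Series: An Introduction Using R}, 2nd edition. Chapman and Hall/CRC.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proofs}\label{app:proof}

\subsubsection*{Notation}

Fix $(\bm\theta,\bm x)$ and, in case~(ii), the observations. The matrices $\bm\Gamma^{(t)}$ and $\bm P_t$ are then deterministic, and the two cases need not be distinguished. Inequalities between vectors or matrices are entrywise, and $c=\varepsilon(m/M)^l$.

\subsubsection*{Assumptions}

The density bounds in \eqref{eq:assumptions} give $m\bm\Gamma^{(t)}\le\bm\Gamma^{(t)}\bm P_t\le M\bm\Gamma^{(t)}$. The assumptions enter only through the following two consequences.
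\begin{enumerate}
\item[(a)] \textbf{One step:} The row sums of $\bm\Gamma^{(t)}\bm P_t$ lie in $[m,M]$, so each step multiplies the sum of a non-negative row vector by a factor in $[m,M]$. Hence \eqref{eq:p} is well defined and $m\le p_{s,t}(\bm u)\le M$.
\item[(b)] \textbf{$l$ steps:} The entries of $\bm\Gamma^{(s+1)}\cdots\bm\Gamma^{(s+l)}$ lie in $[\varepsilon,1]$, so those of $\bm A_{s,s+l}$ lie in $[\varepsilon m^l,M^l]=[cM^l,M^l]$.
\end{enumerate}

\begin{lemma}[Effect of the starting vector]\label{lem:main}
Let $n\ge0$ and $s\ge1$ be integers with $s+nl<t\le T$. For all non-negative row vectors $\bm u,\bm v\ne\bm 0$,
\[
|p_{s,t}(\bm v)-p_{s,t}(\bm u)|\le(M-m)(1-c)^n.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, for all $s$, $\bm u$ and $\bm v$ at once. The case $n=0$ follows from~(a). For $n\ge1$, rescale $\bm u$ and $\bm v$ so that
\[
\bm u\bm A_{s,t-1}\bm 1^\top=\bm v\bm A_{s,t-1}\bm 1^\top=1.
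\]
By symmetry, we may then assume that $\bm u\bm 1^\top\le\bm v\bm 1^\top$. With $\bm Q=\bm A_{s,s+l}$, property~(b) gives
\begin{equation}\label{eq:domination}
c\,\bm u\bm Q\;\le\;cM^l(\bm u\bm 1^\top)\bm 1\;\le\;cM^l(\bm v\bm 1^\top)\bm 1\;\le\;\bm v\bm Q.
\end{equation}
Thus $\bm v\bm Q=c\,\bm u\bm Q+(1-c)\bm z$ for some $\bm z\ge\bm 0$. Multiplying this equation by $\bm A_{s+l,t-1}\bm 1^\top$ shows that $\bm z\bm A_{s+l,t-1}\bm 1^\top=1$, and in particular that $\bm z\ne\bm 0$. Multiplying it by $\bm A_{s+l,t}\bm 1^\top$ therefore gives
\[
p_{s,t}(\bm v)=c\,p_{s,t}(\bm u)+(1-c)\,p_{s+l,t}(\bm z).
\]
Since $p_{s,t}(\bm u)=p_{s+l,t}(\bm u\bm Q)$, we obtain
\begin{equation}\label{eq:cancel}
p_{s,t}(\bm v)-p_{s,t}(\bm u)=(1-c)\bigl(p_{s+l,t}(\bm z)-p_{s+l,t}(\bm u\bm Q)\bigr).
\end{equation}
By the induction hypothesis, the last bracket is at most $(M-m)(1-c)^{n-1}$ in absolute value.
\end{proof}

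\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two blocks contribute no error. For $t$ in a block $b\ge3$, put $s=(b-2)k$. Then $s+k<t$, $L_t=p_{s,t}(\bm\alpha_s)$ and, by \eqref{eq:banded}, $\tilde L_t=p_{s,t}(\bm\nu)$. Both values are at least $m$ by~(a), so Lemma~\ref{lem:main} with $n=\lfloor k/l\rfloor$ yields
\[
|\log L_t-\log\tilde L_t|\le\frac{|L_t-\tilde L_t|}{m}\le\frac{M-m}{m}\,(1-c)^{\lfloor k/l\rfloor}.
\]
The right-hand side is the same for all $(\bm\theta,\bm x)$ and all observations satisfying \eqref{eq:assumptions}. Summing over $t$ gives the first inequality in \eqref{eq:bound}, and the second follows from $\lfloor k/l\rfloor\ge k/l-1$.
\end{proof}

\subsubsection*{Remarks on the assumptions}

\begin{remark}[Compactness]
\citet{fischer} also assumes that $\bm\Theta\times\mathcal X$ is compact. This helps to verify that $m$, $M$ and $\varepsilon$ can be chosen uniformly, but it is not needed once \eqref{eq:assumptions} holds. Requiring $\varepsilon<1$ is no restriction, as $\varepsilon$ can always be decreased.
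\end{remark}

\begin{remark}[Uniform ergodicity]
The second condition in \eqref{eq:assumptions} is the definition of uniform ergodicity used by \citet[Appendix~A.1]{fischer}. It cannot be replaced by the weaker requirement that the chain converge uniformly to its stationary distribution. To see this, take
\[
\bm\Gamma^{(t)}=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad
\bm P_t=\operatorname{diag}(4,1),\qquad
\bm\delta^{(1)}=(0,1),\qquad
\bm\nu=(\tfrac23,\tfrac13).
\]
Then $\bm\alpha_t=(0,1)$ for all $t$, whereas $\bm\nu\bm\Gamma^{(t)}\bm P_t=2\bm\nu$. The error is therefore $(T-2k)\log2$ for all $T\ge2k$.
\end{remark}

\begin{remark}[Restart convention]
Lemma~\ref{lem:main} holds for all starting vectors, so $\bm\nu$ may have zero entries or vary between blocks, and a sliding window of length $k$ obeys the same bound. If $\bm\nu$ is used as the state distribution at time $s+1$ rather than $s$, we apply the lemma at time $s+1$ to $\bm\alpha_{s+1}$ and $\bm\nu\bm P_{s+1}$. This replaces $k$ by $k-1$ in \eqref{eq:bound}, which changes only $C$.
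\end{remark}

\begin{remark}[Constants]\label{rem:constants}
If $N\ge2$ and all positive transition probabilities are at least $\gamma>0$, then every positive entry of a product of $l$ t.p.m.s is at least $\gamma^l$. Taking $\varepsilon=\gamma^l$ recovers the rate $\bigl(1-(\gamma m/M)^l\bigr)^{1/l}$ reported in the original proof.

Two improvements are immediate. First, \eqref{eq:domination} can be derived for $\bm A_{s,s+l-1}\bm\Gamma^{(s+l)}$, whose entries lie in $[\varepsilon m^{l-1},M^{l-1}]$, and then multiplied by $\bm P_{s+l}$. The theorem therefore also holds with $c=\varepsilon(m/M)^{l-1}$, which gives $\rho=1-\varepsilon$ for $l=1$. Second, we may apply the lemma with $n=\lfloor(t-s-1)/l\rfloor$. Within a block, each value $n\ge\lfloor k/l\rfloor$ occurs at most $l$ times, and at most $T/k$ blocks contribute. Summing the geometric series shows that the factor $T$ in \eqref{eq:bound} can be replaced by $\min\{T,\,Tl/(ck)\}$.
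\end{remark}

\end{document}
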